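# Lower Bounds and an All-or-Nothing Law for Privacy-Aware Distributed Detection with I.I.D. Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**—We bound the error probability of a fusion center when an eavesdropper, who reads $k$ given links of a parallel network, must err with probability at least $\beta$. The hypothesis is binary and equiprobable, the observations are conditionally i.i.d. and satisfy a moment condition, and at least a fixed fraction of the links is protected. Let $R_N$ be the optimal error probability of the $N$ protected decision makers alone, and let $L=\log\frac1{2\beta}$. For a bounded log-likelihood ratio, the optimal fusion error is of order $\beta R_N\sqrt{1+L}$ at every nontrivial privacy level. For a Gaussian mean shift $\mu$ and binary decisions, it is of order $\beta R_N\sqrt{1+W}$, where $W=L\exp\big(-\mu\sqrt{\tfrac12\log(1+k/L)}\big)$. The lower bounds cover all nonidentical and independently randomized strategies. We also show that, for large $k$, every minimizer of a weighted difference of the two errors is extreme: the eavesdropper's error is either exponentially close to $1/2$ or within a constant factor of its smallest possible value. Hence the privacy-constrained and privacy-concerned formulations, stated to be equivalent by Li and Oechtering, are not equivalent. Meeting a privacy target by tuning the weight can cost a factor exponential in $k$.

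**Index Terms**—Anti-concentration, Chernoff information, duality gap, eavesdropping, parallel distributed detection.

## I. INTRODUCTION

A sensor network often has some links that can be protected and others that anyone can read. The designer may silence the exposed sensors and lose their data, or use them fully and inform an eavesdropper. Privacy-aware design is concerned with the operating points between these two choices.

Without an eavesdropper, large parallel networks are well understood. For a binary hypothesis and i.i.d. observations, identical local strategies attain the optimal error exponent [2]. In [3], this was refined to a comparison of the error probabilities up to a constant factor.

Several privacy requirements have been added to this model. In [4], binary quantizers were optimized under a constraint on the eavesdropper's Kullback–Leibler divergence, which is additive over the sensors. In [5], private hypotheses were hidden from the fusion center itself. In [6], a shared secret key was shown to make possible a form of secure composite testing that is impossible without it.

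The closest work is that of Li and Oechtering [1], who measured privacy by the eavesdropper's minimal Bayesian risk. They posed a *privacy-constrained* problem, in which this risk must be at least $\beta$, and a *privacy-concerned* problem, in which a weighted difference of the two risks is minimized. A weighted criterion of the same kind appears in [7]. The results of [1] describe the form of the optimal strategies, give person-by-person algorithms, and evaluate the trade-off numerically for two Gaussian sensors. Theorems 4 and 5 of [1] state that the two problems lead to the same optimal designs.

To our knowledge, the optimal value of the constrained problem has not been characterized. Error exponents discard the factors that turn out to determine the shape of the trade-off. Constant-factor formulas for the sample complexity of testing [8] and for the total variation distance between product measures [9] do not determine a small error probability up to a constant factor.

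We address three questions. First, how far can any design reduce the fusion error at a given privacy level? Second, how does the answer depend on the observation model? Third, which privacy levels can the weighted formulation reach? Under the assumptions of Section II, Theorem 1 gives general bounds, which match for bounded log-likelihood ratios. Theorem 2 gives different matching bounds for Gaussian observations and binary decisions. Theorem 3 shows that, in large networks, the weighted formulation reaches only the two ends of the trade-off. It is well known that weighted sums can miss nonconvex parts of a trade-off [10]. Here they miss nearly all of it, and Theorem 5 of [1] fails.

The proofs combine exponential tilting and normal approximation, as in [11] and [3], with Esseen's concentration inequality [12]. The Gaussian construction uses rare and highly informative observations, an idea that goes back to Cover [13].

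Section II gives the model. Section III contains the results and their proofs. Section IV gives examples, and Section V concludes. Logarithms are natural. The symbols $c$ and $C$ denote positive constants that may change from line to line and depend only on the parameters $P_0,P_1,D,\theta$ defined below. We write $x\asymp y$ if $cy\le x\le Cy$.

## II. DISTRIBUTED DETECTION WITH INTERCEPTED AND PROTECTED LINKS

The hypothesis $H$ is uniform on $\{0,1\}$. Given $H=h$, the observations $Y_1,\dots,Y_n$ are i.i.d. with law $P_h$. The two laws are distinct and mutually absolutely continuous, and $\Lambda=dP_1/dP_0$ satisfies

$$\mathbb E_1\Lambda^3+\mathbb E_0\Lambda^{-3}<\infty. \tag{1}$$

Decision maker $i$ maps $Y_i$ to a local decision $U_i\in\{0,\dots,D-1\}$, where $D\ge2$. As in [1], the strategies may differ and may be randomized independently. A decision maker is *silent* if its decision is constant.

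The eavesdropper knows the design and reads the decisions in a fixed set $\mathcal I$ of size $k$. The remaining set $\mathcal P$, of size $N=n-k$, is protected. We assume throughout that

$$1\le k\le\theta N$$

for an arbitrary fixed $\theta>0$. The fusion center reads all decisions. Both receivers use the maximum a posteriori rule, and their error probabilities are $r_F$ and $r_E$. Thus $r_E$ is the metric $r_E^{\min}$ of [1]. The privacy-constrained and privacy-concerned problems are, respectively,

$$r^*(\beta)=\min\{r_F: r_E\ge\beta\}, \tag{2}$$

$$\min\ \lambda r_F-(1-\lambda)r_E,\qquad \lambda\in(0,1]. \tag{3}$$

The set of achievable pairs of conditional laws of a local decision is compact and convex [14], so the minima exist.

Let $R_j$ be the least error probability achievable with $j$ decision makers and no privacy requirement, with $R_0=1/2$. Every design has $R_k\le r_E\le1/2$. We therefore consider $\beta\in[R_k,1/2]$, and we define

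$$L=\log\frac1{2\beta},\qquad \Gamma(\beta)=\frac{r^*(\beta)}{2\beta R_N}.$$

## III. LIMITS OF PRIVACY-AWARE DISTRIBUTED BAYESIAN DETECTION

We first recall the tools of the problem without privacy. For a local strategy, let $p_h(u)$ be the law of the decision under $H=h$, with null decisions discarded, and let $\ell=\log(p_1/p_0)$. For $s\in[0,1]$, put

$$Z(s)=\sum_u p_0(u)^{1-s}p_1(u)^s,\qquad b(s)=-\log Z(s).$$

Let $\mathbb P_s$ and $\mathbb E_s$ refer to the tilted law $p_0^{1-s}p_1^s/Z(s)$. We measure the spread of $\ell$ by

$$v(s)=\mathbb E_s\min\{1,(\ell-\ell')^2\},$$

where $\ell'$ is an independent copy of $\ell$.

We have $Z(s)\ge\int\min(dP_0,dP_1)>0$. Since $e^\ell=\mathbb E_0[\Lambda\mid U]$, Jensen's inequality gives $\mathbb E_0e^{r\ell}\le\mathbb E_0\Lambda^r$ for $r\notin(0,1)$. Taking $r=4$ and $r=-3$ and using (1), we obtain

$$c\le Z(s)\le1,\qquad \mathbb E_se^{3|\ell|}\le C, \tag{4}$$

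uniformly over strategies and $s\in[0,1]$.

Let $\rho(s)$ be the minimum of $Z(s)$ over strategies, and let $\rho=\min_s\rho(s)\in(0,1)$. By compactness, $\rho$ is attained by a strategy $\phi^*$ and a parameter $s^*$. Since $Z(0)=Z(1)=1$ and $|Z'(s)|\le C$, there is $s_0\in(0,1/2)$ such that

$$\rho(s)<\sqrt\rho\quad\Longrightarrow\quad s\in J:=[s_0,1-s_0]. \tag{5}$$

In particular, $s^*\in J$.

### A. Bayesian Risk of a Set of Decision Makers

For a set $\mathcal A$ of decision makers, write $Z_{\mathcal A}=\prod Z_i$, $B_{\mathcal A}=\sum b_i$, $V_{\mathcal A}=\sum v_i$ and $S_{\mathcal A}=\sum\ell_i$, with $i$ ranging over $\mathcal A$. The decisions remain independent under the tilted law. With $u$ ranging over the decision vectors of $\mathcal A$, define

$$
\begin{aligned}
f_{\mathcal A}(x)&=\tfrac12\sum_u\min\{p_0(u),e^xp_1(u)\}\\
&=\tfrac12e^{sx}Z_{\mathcal A}(s)\,\mathbb E_s\min\{e^{-s(S_{\mathcal A}+x)},e^{(1-s)(S_{\mathcal A}+x)}\}.
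\end{aligned}\tag{6}
$$

Then $r_E=f_{\mathcal I}(0)$ and $r_F=f_{\mathcal I\cup\mathcal P}(0)$.

*1) Upper Bound:* Esseen's inequality [12], [15, Ch. 2] states that, for independent real random variables $X_i$ with independent copies $X_i'$,

$$\sup_x\Pr\Big(x\le\sum_iX_i\le x+1\Big)\le C_0\Big(\sum_i\mathbb E\min\{1,(X_i-X_i')^2\}\Big)^{-1/2},$$

where $C_0$ is an absolute constant.

**Lemma 1:** For every design, $f_{\mathcal A}(0)\le Z_{\mathcal A}(s)/2$ for $s\in[0,1]$, and

$$f_{\mathcal A}(0)\le \frac{CZ_{\mathcal A}(s)}{\sqrt{1+V_{\mathcal A}(s)}}\qquad\text{for } s\in J.$$

*Proof:* At $x=0$, the minimum in the second line of (6) is at most $1$. For $s\in J$, it is at most $e^{-s_0|S_{\mathcal A}|}$. Sum over unit intervals, each of which has probability at most $\min\{1,C_0V_{\mathcal A}(s)^{-1/2}\}$. ■

Thus spread in the log-likelihood ratio pushes the eavesdropper's error below the Chernoff bound. We next show that an informative strategy cannot avoid spread.

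*2) Information Forces Spread:* Define

$$\tau(K)=\sup\big[\mathbb P_1(\ell>K)+\mathbb P_0(\ell<-K)\big],$$

where the supremum is over strategies. By (4), $\tau(K)\le Ce^{-3K}$. Write $\sigma=\max\{s,1-s\}$.

**Lemma 2:** There is a constant $C_1$ such that, for every strategy, $s\in[0,1]$ and $K\ge0$,

$$b(s)\le C_1\big(e^{\sigma K}v(s)+\tau(K)\big).$$

*Proof:* If $v(s)\ge1/4$, the claim follows from $b(s)\le C$. Otherwise, by averaging over $\ell'$, choose a number $m$ with $\mathbb E_s\min\{1,(\ell-m)^2\}\le v(s)$. Then $\mathbb P_s(|\ell-m|<1)\ge3/4$, so (4) gives $|m|\le C$.

We have $1/Z(s)=\mathbb E_se^{-s\ell}=\mathbb E_se^{(1-s)\ell}$. The weighted arithmetic–geometric mean inequality yields

$$\frac1{Z(s)}=\big(\mathbb E_se^{-s(\ell-m)}\big)^{1-s}\big(\mathbb E_se^{(1-s)(\ell-m)}\big)^s\le1+\mathbb E_s\,g(\ell-m),$$

where $g(y)=(1-s)e^{-sy}+se^{(1-s)y}-1$. Hence $b(s)\le\mathbb E_s\,g(\ell-m)$.

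Since $g(0)=g'(0)=0$, we have $g(y)\le Ce^{\sigma|y|}\min\{1,y^2\}$. The event $|\ell|\le K$ therefore contributes at most $Ce^{\sigma K}v(s)$. On the event $\ell>K$, we have $g(\ell-m)\le Ce^{(1-s)\ell}$, and

$$\mathbb E_s[e^{(1-s)\ell};\ell>K]=\mathbb P_1(\ell>K)/Z(s)\le C\tau(K).$$

The event $\ell<-K$ is treated in the same way, with $e^{-s\ell}$ and $\mathbb P_0$. ■

*3) Lower Bound:* In the next lemma, $\mathcal I$ is allowed to be empty.

**Lemma 3:** Let $\mathcal A=\mathcal I\cup\mathcal P$, fix any design, and let $s$ minimize $Z_{\mathcal A}$ on $[0,1]$. At least one of the following holds:

(a) $f_{\mathcal A}(0)\ge cZ_{\mathcal I}(s)\rho^{2N/3}$.

(b) $s\in J$, and $f_{\mathcal A}(x)\ge ce^{sx}Z_{\mathcal I}(s)\rho(s)^N/\sqrt N$ for all $0\le x\le\sqrt N$.

*Proof:* Put $S=S_{\mathcal A}$. The function $\log Z_{\mathcal A}$ is convex and vanishes at $0$ and $1$, so its derivative $\mathbb E_sS$ is zero at the minimizer. By (4), the variance $\omega^2$ of $S$ is at most $CN$. For $0\le x\le\sqrt N$, (6) and Jensen's inequality give

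$$f_{\mathcal A}(x)\ge\tfrac12e^{sx}Z_{\mathcal A}(s)\,\mathbb E_se^{-|S+x|}\ge\tfrac12e^{sx}Z_{\mathcal A}(s)e^{-C\sqrt N}. \tag{7}$$

If $Z_{\mathcal P}(s)\ge\rho^{N/2}$, this proves (a).

Otherwise, $s\in J$ by (5), and $B_{\mathcal P}(s)>\frac N2\log\frac1\rho$. Choose a constant $K$ with $C_1\tau(K)\le\frac14\log\frac1\rho$. Summing Lemma 2 over $\mathcal P$ gives $V_{\mathcal P}(s)\ge cN$. Since $v_i\le2\operatorname{Var}_s\ell_i$, it follows that $\omega^2\asymp N$.

By the Berry–Esseen theorem for independent summands [15, Ch. 5], the distribution functions of $S$ and $\mathcal N(0,\omega^2)$ differ by at most

$$C\omega^{-3}\sum_i\mathbb E_s|\ell_i-\mathbb E_s\ell_i|^3\le C/\sqrt N.$$

The density of $\mathcal N(0,\omega^2)$ is at least $c/\sqrt N$ on $[-2\sqrt N,2\sqrt N]$. Thus, for $0<M\le\sqrt N$,

$$\mathbb P_s(|S+x|\le M)\ge(cM-C)/\sqrt N.$$

Fix a constant $M$ with $cM-C\ge1$, and recall that $Z_{\mathcal P}(s)\ge\rho(s)^N$. The first inequality in (7) proves (b) for $N\ge M^2$. The second proves it for $N<M^2$. ■

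Let $\hat R_j\ge R_j$ be the error probability when $j$ decision makers all use $\phi^*$. This strategy has $v(s^*)>0$. Lemma 1, and Lemma 3 with $\mathcal I$ empty, recover the classical estimate (cf. [3])

$$R_j\asymp\hat R_j\asymp\frac{\rho^j}{\sqrt{1+j}},\qquad j\ge0. \tag{8}$$

In particular, $L\le Ck$ and $R_n\le C\rho^kR_N$.

### B. The Privacy-Constrained Trade-Off

*1) An Elementary Bound:* The overlap of product measures is supermultiplicative. This standard fact gives a first bound.

**Proposition 1:** Every design satisfies $r_F\ge2r_ER_N$. Hence $\Gamma(\beta)\ge1$.

*Proof:* For nonnegative numbers, $\min\{xx',yy'\}\ge\min\{x,y\}\min\{x',y'\}$. Summing over decision vectors gives $2r_F\ge2f_{\mathcal I}(0)\cdot2f_{\mathcal P}(0)$. ■

*Remark 1:* Suppose that all nodes, including the eavesdropper, could observe a common coin. Proposition 1 would still hold, by averaging. The network could silence $\mathcal I$ with probability $2\beta$ and otherwise ignore privacy. This gives $r_E\ge\beta$ and $r_F\le2\beta R_N+R_n$. Thus, for $\beta\ge\rho^k$, the factor $\Gamma(\beta)$ is, up to constants, the price of having only independent randomization.

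*2) A General Lower Bound:* The next bound combines the three lemmas.

**Proposition 2:** Let $L\ge1$, and let $K\ge0$ satisfy $C_1k\tau(K)\le L/4$. Then

$$\Gamma(\beta)\ge c\inf_{s\in J}\Big(\frac{\rho(s)}\rho\Big)^N\sqrt{1+Le^{-\sigma K}}. \tag{9}$$

*Proof:* Take an optimal design for (2), and take $s$ as in Lemma 3.

In case (a), Lemma 1 gives $Z_{\mathcal I}(s)\ge2\beta$. Hence $\Gamma(\beta)\ge c\sqrt N\ge c\sqrt{1+L}$ by (8). This proves (9), since the expression under the infimum is at most $\sqrt{1+L}$ at $s^*$.

In case (b), write $B=B_{\mathcal I}(s)$. Setting $x=0$ and using (8) gives

$$\Gamma(\beta)\ge c\,(\rho(s)/\rho)^Ne^{L-B}.$$

If $B\le L/2$, then $e^{L-B}\ge\sqrt{1+L}$. If $B>L/2$, summing Lemma 2 over $\mathcal I$ gives $V_{\mathcal I}(s)\ge Le^{-\sigma K}/(4C_1)$. The privacy constraint and Lemma 1 then give

$$\tfrac12e^{-L}\le r_E\le\frac{Ce^{-B}}{\sqrt{1+Le^{-\sigma K}}}.$$

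In both situations, (9) follows. ■

*3) Order of the Trade-Off:* Below, terms that carry a factor $L$ are read as zero when $L=0$.

**Theorem 1:** Under the assumptions of Section II, for all $\beta\in[R_k,1/2]$,

$$c\sqrt{1+L(1+k/L)^{-1/3}}\ \le\ \Gamma(\beta)\ \le\ C\sqrt{1+L}. \tag{10}$$

If, in addition, $\log\Lambda$ is bounded, then

$$r^*(\beta)\asymp\beta R_N\sqrt{1+L}.$$

*Proof:* For $L<1$, the lower bounds follow from Proposition 1. For $L\ge1$, apply Proposition 2, using $\rho(s)\ge\rho$ and $\sigma\le1$. In general, $K=\frac13\log(1+k/L)+K_0$ is admissible for a large constant $K_0$. If $|\log\Lambda|\le K_0$, then $|\ell|\le K_0$ for every strategy, so $\tau(K_0)=0$ and $K=K_0$ is admissible.

For the upper bound, let $j$ be the largest integer in $\{0,\dots,k\}$ with $\hat R_j\ge\beta$. Let the protected decision makers and $j$ of the intercepted ones use $\phi^*$, and silence the others. Then $r_E=\hat R_j\ge\beta$.

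Either $\hat R_{j+1}<\beta$, or $j=k$ and $R_k\le\beta$. In both cases (8) gives $\hat R_j\le C\beta$, and so $\rho^j\le C\beta\sqrt{1+j}$. Also $2\beta\le2\hat R_j\le\rho^j$, so $j\le CL$. Therefore

$$r_F=\hat R_{N+j}\le C\rho^jR_N\le C\beta R_N\sqrt{1+L}.\qquad■$$

*4) Gaussian Observations:* Let $P_0=\mathcal N(-a,1)$ and $P_1=\mathcal N(a,1)$, with shift $\mu=2a>0$. Up to translation, the numerical study of [1] uses $\mu=1$. We need to know that the optimal Chernoff parameter is $1/2$. This is the expected value, and the Appendix includes a proof.

**Lemma 4:** For Gaussian observations and $D=2$, the value $\rho$ is attained by the zero threshold with $s=1/2$. Moreover, $\log(\rho(s)/\rho)\ge c|s-1/2|^\nu$ on $[0,1]$ for some constant $\nu>0$.

**Theorem 2:** Under the assumptions of Section II, let the observations be Gaussian and $D=2$. For all $\beta\in[R_k,1/2]$,

$$r^*(\beta)\asymp\beta R_N\sqrt{1+W},\qquad W=L\exp\Big(-\mu\sqrt{\tfrac12\log(1+k/L)}\Big).$$

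This order is attained by deterministic threshold tests and silent decision makers.

*Proof of the lower bound:* By Proposition 1, we may assume $L\ge1$. For $r\ge0$, every strategy satisfies $\mathbb E_1e^{r\ell}\le\mathbb E_1\Lambda^r=e^{\mu^2r(r+1)/2}$. The same bound holds for $\mathbb E_0e^{-r\ell}$. Markov's inequality with the best $r$ gives

$$\tau(K)\le2\exp\Big(-\frac{(K-\mu^2/2)^2}{2\mu^2}\Big),\qquad K\ge\mu^2/2.$$

Thus $K=\mu\sqrt{2\log(1+k/L)}+K_0$ is admissible in Proposition 2 for a large constant $K_0$. It satisfies $Le^{-K/2}\asymp W$ and $K\le C\sqrt{\log(1+N)}$.

Put $\delta=|s-1/2|$, so that $\sigma=1/2+\delta$. By Lemma 4, the expression under the infimum in (9) is at least

$$c\exp(cN\delta^\nu-\delta K/2)\sqrt{1+W}.$$

If $\delta K\le1$, the exponent is at least $-1/2$. Otherwise it is at least $cNK^{-\nu}-K\ge-C$. This proves the lower bound.

*Proof of the upper bound:* If $\beta=1/2$ or $k=1$, then $L\le C$ and the design of Theorem 1 suffices. Otherwise, let the protected decision makers use the zero threshold. Form $j=\lfloor k/2\rfloor$ pairs of intercepted decision makers, and silence the remaining one, if any. For a parameter $t\ge0$, the first member of each pair sends $\mathbf 1\{Y>t\}$ and the second sends $\mathbf 1\{Y<-t\}$. With $Q$ the standard normal tail function, put

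$$p=Q(t-a),\quad p'=Q(t+a),\quad z=\sqrt{pp'}+\sqrt{(1-p)(1-p')},\quad q=\frac{\sqrt{pp'}}z.$$

Under $\mathbb P_{1/2}$, the numbers $X$ and $X'$ of ones among the first and second members are independent $\mathrm{Bin}(j,q)$ variables. The two members of a pair have opposite functions $\ell$, so $S_{\mathcal I}=0$ whenever $X=X'$.

By Chebyshev's inequality, $X$ lies with probability at least $3/4$ in a set of at most $1+4\sqrt{jq}$ integers. The Cauchy–Schwarz inequality then gives $\mathbb P_{1/2}(X=X')\ge c/\sqrt{1+jq}$. By (6), $r_E\ge cz^{2j}/\sqrt{1+jq}$. Lemmas 1 and 4 give $r_F\le Cz^{2j}\rho^N/\sqrt N$. Hence

$$r_F\le Cr_ER_N\sqrt{1+jq}. \tag{11}$$

The risk $r_E$ is continuous in $t$ and tends to $1/2$ as $t\to\infty$. At $t=0$ it is at most $CR_k\le C\beta$, by (8). We can therefore choose $t$ with $\beta\le r_E\le C\beta$. It remains to prove that $jq\le CW$.

The ratio $p'/p$ is continuous in $t$ and smaller than one. Comparing the two normal densities above $t$ shows that $p'/p\le e^{-\mu t}$. The ratio is thus bounded away from one on $t\ge0$. Since $z^{2j}\ge2r_E\ge e^{-L}$,

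$$cp\le\tfrac12(\sqrt p-\sqrt{p'})^2\le1-z\le\frac L{2j}\le\frac{CL}k.$$

Also $p\ge Q(t)\ge(2\pi)^{-1/2}e^{-(t+1)^2/2}$, so $t\ge\sqrt{2\log(1+1/p)}-C$. With $z\ge\rho$, this gives

$$q\le Cpe^{-\mu t/2}\le C\psi(p),\qquad \psi(x):=x\exp\Big(-\mu\sqrt{\tfrac12\log(1+1/x)}\Big).$$

The function $\psi$ is increasing, and multiplying its argument by a constant changes it by at most a constant factor. Hence $jq\le Ck\psi(L/k)=CW$, and (11) completes the proof. ■

*Remark 2:* The lower bounds use the alphabet size only at the protected decision makers. In the bounded and Gaussian cases, and for $\beta\in[R_k,1/2]$, giving the intercepted decision makers arbitrarily large finite alphabets therefore improves $r^*(\beta)$ by at most a constant factor.

### C. The Privacy-Concerned Problem

A minimizer of (3) cannot lie above a chord of the achievable set of pairs $(r_E,r_F)$. We show that a single chord passes below almost the entire trade-off. Theorem 1 does this when $L$ is proportional to $k$. For smaller $L$, we need a strict version of Proposition 1.

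**Lemma 5:** Let $N$ exceed a suitable constant. Consider any design, and put $\beta=r_E$, $\varepsilon=1-2\beta$ and $L=\log\frac1{2\beta}$. Then

$$r_F\ge2\beta R_N+cR_N\,\varepsilon^2e^{-C\sqrt{kL}}.$$

*Proof:* Apply Lemma 3 to $\mathcal P$ alone. In case (a), $f_{\mathcal P}(0)\ge2R_N$ for large $N$. In case (b), $f_{\mathcal P}(x)\ge ce^{s_0x}R_N$ for $0\le x\le\sqrt N$. Since $f_{\mathcal P}$ is nondecreasing, there is a constant $x_0>0$ such that $f_{\mathcal P}(x_0)\ge2R_N$ for every design and all large $N$. Moreover, $f_{\mathcal P}(0)\ge R_N$, and $f_{\mathcal P}$ is a concave function of $e^x$. It follows that

$$f_{\mathcal P}(x)\ge R_N\big(1+c(1-e^{-x})\big),\qquad x\ge0. \tag{12}$$

Let $u$ range over the intercepted decision vectors, and put $S=S_{\mathcal I}(u)$. Then $r_F=\sum_up_0(u)f_{\mathcal P}(S)$. For $S\ge0$, use (12). For $S<0$, use (12) with the hypotheses exchanged, which preserves all assumptions. This gives

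$$r_F\ge R_N\sum_u\min\{p_0,p_1\}\big(1+c(1-e^{-|S|})\big)=2\beta R_N+cR_N\Xi,$$

where $\Xi=\sum_u|p_1-p_0|e^{-|S|}$. Since $\sum_u|p_1-p_0|=2\varepsilon$, the Cauchy–Schwarz inequality yields

$$4\varepsilon^2\le\Xi\sum_u|p_1-p_0|e^{|S|}\le\Xi\,\big(\mathbb E_1e^S+\mathbb E_0e^{-S}\big).$$

For a single decision maker, the Cauchy–Schwarz inequality and (4) give

$$\mathbb E_1e^\ell-1=\mathbb E_0\big[(e^{\ell/2}-1)^2(e^{\ell/2}+1)^2\big]\le C\sqrt{\mathbb E_0(e^{\ell/2}-1)^2}\le C\sqrt{b(1/2)}.$$

The last step uses $\mathbb E_0(e^{\ell/2}-1)^2=2(1-Z(1/2))$. By Lemma 1, $B_{\mathcal I}(1/2)\le L$. Hence

$$\mathbb E_1e^S\le\exp\Big(C\sum_{i\in\mathcal I}\sqrt{b_i(1/2)}\Big)\le e^{C\sqrt{kL}}.$$

The same bound holds for $\mathbb E_0e^{-S}$, so $\Xi\ge2\varepsilon^2e^{-C\sqrt{kL}}$. ■

**Theorem 3:** Under the assumptions of Section II, there are constants $k_0$ and $C_2$ with the following property. For every $k\ge k_0$ and every $\lambda\in(0,1]$, each optimal design of (3) satisfies

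$$r_E\le C_2R_k\qquad\text{or}\qquad r_E\ge\tfrac12\big(1-\rho^{k/2}\big).$$

*Proof:* Take an optimal design, and define $\beta$, $\varepsilon$ and $L$ as in Lemma 5. The best design that silences $\mathcal I$ has objective value $\lambda R_N-(1-\lambda)/2$. The best design that ignores privacy has objective value at most $\lambda R_n$. The optimal value is at most the average of these two bounds with weights $2\beta$ and $\varepsilon$. Cancelling $(1-\lambda)\beta$ and dividing by $\lambda$ gives

$$r_F\le2\beta R_N+\varepsilon R_n\le2\beta R_N+C\varepsilon\rho^kR_N. \tag{13}$$

Lemma 5 and (13) imply $\varepsilon\le C\rho^ke^{C\sqrt{kL}}$. Fix a constant $\eta>0$ so small that $e^{C\sqrt\eta}\le\rho^{-1/4}$. If $L\le\eta k$, then $\varepsilon\le C\rho^{3k/4}\le\rho^{k/2}$ for large $k$. This is the second alternative.

If $L>\eta k$, the lower bound in (10) gives $r_F\ge r^*(\beta)\ge c\beta R_N\sqrt k$. For large $k$, the term $2\beta R_N$ in (13) is at most half of this bound. Therefore $\beta\le C\rho^k/\sqrt k\le C_2R_k$, by (8). ■

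### D. Non-Equivalence of the Two Problems

Theorem 4 of [1] correctly states that every solution of (3) solves (2) for some $\beta$. Theorem 5 of [1] asserts the converse. Its proof passes from the Karush–Kuhn–Tucker conditions to global minimization of the Lagrangian, a step that requires a zero duality gap. The conclusion fails for every observation model of Section II.

**Corollary 1:** Let $k\ge k_0$ and $C_2R_k<\beta\le1/2$. Every design that solves (3) for some weight and satisfies $r_E\ge\beta$ has

$$\frac{r_F}{r^*(\beta)}\ge\frac c{\beta\sqrt{1+L}}.$$

Consequently, there is a constant $\beta_0>0$ such that, for $C_2R_k<\beta\le\beta_0$, no solution of (2) solves (3) for any $\lambda\in(0,1]$. For $\beta=e^{-\alpha k}$ with fixed $0<\alpha<\log(1/\rho)$, the ratio is at least $ce^{\alpha k}/\sqrt k$ for all large $k$.

*Proof:* The first alternative of Theorem 3 is excluded, so Proposition 1 gives $r_F\ge(1-\rho^{k/2})R_N$. Divide by the upper bound on $r^*(\beta)$ from (10). The remaining claims follow from $\beta\sqrt{1+L}\to0$ as $\beta\to0$, and from (8). ■

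## IV. EXAMPLES

### A. Two Decision Makers

Non-equivalence can also be checked by hand in a small network. This example belongs to the model of [1], but lies outside the i.i.d. setting above.

Let $H$ be equiprobable and the decisions binary. Given $H=h$, the intercepted observation $Y_1$ is uniform on $[h,h+1]$. The protected observation $Y_2$ has density $1-\delta$ on $[h,h+1]$ and $\delta$ on $[1-h,2-h]$, where $0<\delta<1/2$.

It is optimal for the protected decision maker to report the interval containing $Y_2$, which is a sufficient statistic. The intercepted one can realize any false-alarm and miss probabilities $\epsilon_0,\epsilon_1$. After relabeling, $\epsilon_0+\epsilon_1=2r_E\le1$, and an optimal fusion rule is monotone.

Following $U_1$, following $U_2$, and deciding a constant give errors $r_E$, $\delta$ and $1/2$. The AND rule gives

$$\tfrac12\big(\delta+\delta\epsilon_0+(1-\delta)\epsilon_1\big)\ge\delta\big(\tfrac12+r_E\big),$$

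with equality at $\epsilon_1=0$. The OR rule is symmetric. Hence

$$r^*(\beta)=\min\big\{\beta,\ \delta(\tfrac12+\beta)\big\}.$$

This function is strictly increasing. On $(0,1/2)$ it lies strictly above its chord $2\delta\beta$. Therefore no constrained optimum with $0<\beta<1/2$ solves (3) for any weight.

### B. Laplace and Gaussian Noise

A mean shift in Laplace noise has a bounded log-likelihood ratio. Table I compares it with a unit Gaussian shift, using Theorems 1 and 2. In Laplace noise, the price of independent randomization grows as soon as $L$ does. In Gaussian noise, it stays bounded exactly as long as $L=O\big(e^{\sqrt{(\log k)/2}}\big)$.

**TABLE I.** Order of $\Gamma(\beta)$ for binary decisions as $k\to\infty$.

| Privacy level | Laplace noise | Gaussian noise, $\mu=1$ |
|---|---|---|
| $L=O\big(e^{\sqrt{(\log k)/2}}\big)$ | $\sqrt{1+L}$ | $1$ |
| $L=k^\alpha$, fixed $0<\alpha<1$ | $k^{\alpha/2}$ | $k^{\alpha/2}e^{-\sqrt{(1-\alpha)(\log k)/8}}$ |
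| $L\asymp k$ | $\sqrt k$ | $\sqrt k$ |

## V. CONCLUSION

We considered an equiprobable binary hypothesis, i.i.d. observations satisfying (1), and a fixed positive fraction of protected links. The optimal value of the privacy-constrained problem was determined up to constant factors for bounded log-likelihood ratios, and for Gaussian observations with binary decisions. In the first case, no design improves by more than a constant factor on silencing a suitable number of exposed decision makers. In the second, mirrored thresholds attain the optimal order. For every model considered, the privacy-concerned problem in a large network yields only nearly complete privacy or nearly none, so intermediate targets must be imposed as constraints. We have not determined the leading constants, the exact order for other unbounded log-likelihood ratios when $L=o(k)$, or the behavior with more than two hypotheses.

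## APPENDIX

*Proof of Lemma 4:* Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Define

$$w=\frac{\varphi}{\Phi(1-\Phi)},\qquad T(\alpha,y)=\big(\Phi(y)-\Phi(\alpha)\big)\sqrt{w(\alpha)w(y)}.$$

*Step 1: For $r>0$ and $x\ne0$, $T(x-r,x+r)<T(-r,r)$.*

By symmetry, take $x>0$. Let $\kappa=(\log w)'$, which is odd. Let $m(\alpha,y)$ be the mean of the standard normal law conditioned on $[\alpha,y]$. Then

$$\partial_x\log T(x-r,x+r)=-G(x-r,x+r),\qquad G(\alpha,y)=m(\alpha,y)-\tfrac12\big(\kappa(\alpha)+\kappa(y)\big).$$

Since $G(-y,y)=0$, it suffices to prove $\partial_\alpha G>0$ for $|\alpha|<y$.

Put $\iota=\varphi/\Phi$ and $h(t)=-\iota'(t)=\iota(t)(t+\iota(t))$. A standard normal variable conditioned to lie below $t$ has mean $-\iota(t)<t$ and variance $1-h(t)$. Hence $0<h<1$, so $\iota$ decreases and $t+\iota(t)$ increases. Also,

$$\kappa'(\alpha)=h(\alpha)+h(-\alpha)-1<h(|\alpha|).$$

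With $P=\Phi(y)-\Phi(\alpha)$, it is therefore enough to show that

$$2\partial_\alpha m=\frac{2\varphi(\alpha)(m-\alpha)}P\ge h(|\alpha|). \tag{14}$$

We use the fact that a density on $[\alpha,\infty)$ bounded by $M$ has mean at least $\alpha+1/(2M)$. There are three cases.

- If $\alpha\ge0$, take $M=\varphi(\alpha)/P$. The left side of (14) is then at least $1$.
- If $\alpha=-t<0$ and $t\ge\iota(t)$, use $m\ge0$ and $P\le\Phi(t)$. The left side is at least $2t\iota(t)\ge h(t)$.
- If $\alpha=-t<0$ and $t<\iota(t)$, take $M=\varphi(0)/P$. The left side is at least $\sqrt{2\pi}\,\varphi(t)>2.5\varphi(t)$. Here $t<\iota(0)<0.8$ and $\iota(0.8)<0.4$, so $h(t)\le2\varphi(t)(0.8+\iota(0.8))<2.4\varphi(t)$.

*Step 2: The zero threshold is the unique best threshold.*

We compare level sets, in the manner of Talenti [16]. The threshold $-x$ gives $p_0(1)=\Phi(x-a)$ and $p_1(1)=\Phi(x+a)$. Write $Z(s,x)$ for its coefficient, and let $E(x)=-\log\min_sZ(s,x)$.

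At the minimizing $s$, the tilted law is Bernoulli with a parameter $q$ between $p_0(1)$ and $p_1(1)$, and $\mathbb E_s\ell=0$. Consequently, the binary divergence $d(y)=\mathrm{KL}(q\,\|\,\Phi(y))$ satisfies $d(x\pm a)=E(x)$. Its derivative is $d'=(\Phi-q)w$.

For $0<\gamma\le E(x)$, the set $\{d\le\gamma\}$ is an interval $[y_-,y_+]$. Its half-length $r$ increases from $0$ to $a$. Two applications of the arithmetic–geometric mean inequality give

$$2\frac{dr}{d\gamma}=\frac1{(\Phi(y_+)-q)w(y_+)}+\frac1{(q-\Phi(y_-))w(y_-)}\ge\frac4{T(y_-,y_+)}.$$

If $x\ne0$, the interval is off center for $r$ near $a$. Step 1 then yields

$$E(x)\le\frac12\int_0^aT(y_-,y_+)\,dr<\int_0^a\big(\Phi(r)-\tfrac12\big)w(r)\,dr=\mathrm{KL}\big(\tfrac12\,\big\|\,\Phi(a)\big)=E(0).$$

*Step 3: Growth away from the optimum.*

The coefficient $Z(s)$ is concave in $(p_0,p_1)$, so its minimum over strategies is attained at an extreme point of the achievable set. By the Neyman–Pearson lemma, these points correspond to threshold tests, up to relabeling, and to constant decisions. Hence $\rho(s)=\inf_xZ(s,x)$.

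The function $Z(\cdot,0)$ is strictly convex and symmetric about $1/2$. With Step 2, this shows that $(1/2,0)$ is the only zero of the nonnegative real-analytic function $Z(s,x)-\rho$ on $[0,1]\times\mathbb R$. The Łojasiewicz inequality [17] states that, near an isolated zero, such a function is at least a constant times a power of the distance to that zero. Away from this point, $Z-\rho\ge c$, by compactness and because $Z(s,x)\to1$ uniformly in $s$ as $|x|\to\infty$. Therefore $\rho(s)-\rho\ge c|s-1/2|^\nu$, which implies the lemma. ■
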